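\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The price of dependence: exact distribution-free rates\\ for additive regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

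\begin{abstract}
This paper determines how much dependence between features can cost in additive regression.
We consider sums of $s$ univariate functions of smoothness $r$, acting on $s$ of $d$ features, with no condition on the law of the features.
Throughout the range where consistent estimation is possible, the minimax squared prediction error over H\"older classes is of order
$\psi_r(s)\, n^{-2r/(2r+1)} + s^2 \log(ed/s)/n$,
where $\psi_r(s)$ equals $s$ for $r > 1/2$, $s\log(es)$ for $r = 1/2$ and $s^{2/(2r+1)}$ for $r < 1/2$.
The same rate holds for Sobolev and total-variation classes, and the lower bounds use uniform marginals.
If the labels are bounded and $r>1/2$, dependence costs nothing, even when the model is misspecified.
In particular, agnostic learning of sums of $d$ functions of bounded variation takes $\Theta((d/\eps)^{3/2})$ samples, and one quadratic program per prediction suffices.
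We also remove the independence assumption from the in-sample risk bound of additive total-variation penalization.
\end{abstract}

\section{Introduction}

An additive model predicts a label from $d$ features by a sum of $s \leq d$ functions, each depending on a single feature.
Such models are easy to read and can be estimated at a one-dimensional rate~\cite{stone}.
When the components have smoothness $r$ and the features are independent, the minimax squared error from $n$ samples is of order
\begin{equation}
\label{eq:classical}
s\, n^{-2r/(2r+1)} + \frac{s \log(ed/s)}{n},
\end{equation}
under side conditions on the growth of $s$ or on the size of the sum~\cite{rwy,st}.
Real features are seldom independent: datasets contain near duplicates, deterministic relations and rare subpopulations.

\paragraph{The cost of dependence.}

Raskutti, Wainwright and Yu~\cite{rwy} asked how the optimal rate changes when many features are strongly dependent.
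The difficulty is that errors can align.
Under independence, $s$ centered errors of size $\eps$, one in each component, add up to an error of size $\sqrt s\, \eps$.
In general they can add up to $s \eps$.
Covering each component separately and applying entropy bounds~\cite{yangbarron} then replaces the first factor $s$ in~\eqref{eq:classical} by $s^{(2r+2)/(2r+1)}$.
We determine the true worst case over all laws of the features.

\paragraph{High-dimensional additive models.}

Most results for dependent features rely on a compatibility or incoherence condition, see~\cite{meier,ky,tanzhang}.
For total-variation penalties, the bound linear in $d$ of Sadhanala and Tibshirani~\cite{st} assumes a product distribution, and so does its quantile version~\cite{quantile}.
Recently, Ferrere, Gamboa and Loubes~\cite{ferrere} studied minimax rates for dependent designs of unknown law, through thresholded least squares and a control of the Gram matrix.
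In our setting the law of the features may be singular, and Gram matrices may be degenerate.

\paragraph{Bounds without design conditions.}

The closest earlier results concern balls of reproducing kernel Hilbert spaces.
For these, Suzuki~\cite{suzuki} obtains the optimal in-sample rate without a design condition, using Gaussian process priors.
When $s=d$, out-of-sample upper bounds can also be derived from the analysis of ridge regression~\cite{mourtadarosasco}.
Ridge regression cannot be optimal for total-variation classes, where linear smoothers lose a power of $n$~\cite{st}.
For bounded variation, the projection argument of Dalalyan, Hebiri and Lederer~\cite{dhl} can be applied feature by feature, and gives an in-sample bound with an extra logarithmic factor.
Generic transfers to out-of-sample error, such as~\cite{sst}, lose further logarithms.
We know of no matching bounds for the worst case over dependence.

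\paragraph{Main contribution.}

Let $\Lambda = \log(ed/s)$ and
\begin{equation}
\label{eq:rho}
\rho_n = \psi_r(s)\, n^{-2r/(2r+1)}, \qquad
\psi_r(s) =
\begin{cases}
s & \text{if } r > 1/2,\\
s \log(es) & \text{if } r = 1/2,\\
s^{2/(2r+1)} & \text{if } r < 1/2.
\end{cases}
\end{equation}
We prove that the minimax risk over all laws of the features is of order $\rho_n + s^2 \Lambda / n$ (Theorem~\ref{thm:minimax}).
Dependence thus changes~\eqref{eq:classical} in two ways: it multiplies the second term by $s$, and it inflates the first term exactly when $r \leq 1/2$.
For bounded labels and $r>1/2$, we prove that~\eqref{eq:classical} is the minimax excess risk over all joint distributions, whether or not the regression function is additive (Theorem~\ref{thm:agnostic}).
For bounded variation this gives the sample size $d^{3/2}\eps^{-3/2}$, where separate coverings lead to $d^{2}\eps^{-3/2}$.
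The upper bounds use only convexity, symmetry and an entropy bound for one component.

\paragraph{Organization of the paper.}

Section~\ref{sec:method} introduces a complexity measure and an estimator.
Section~\ref{sec:theory} states an oracle inequality for fixed designs, followed by the two minimax theorems.
Section~\ref{sec:conclusion} discusses their scope, and Section~\ref{sec:proofs} contains the proofs.

\paragraph*{Notations.}

We write $\norm{\cdot}$ for the Euclidean norm, $\odot$ for the coordinatewise product, $\norm{\cdot}_P$ for the norm of $L^2(P)$ and $\norm{f}_n^2 = n^{-1}\sum_{i=1}^n f(x_i)^2$.
Sums of sets are Minkowski sums.
The letter $Z$ denotes a standard Gaussian vector, and $w(T) = \E \sup_{t \in T} \inr{Z, t}$ is the Gaussian width of $T$.
A variable $\xi$ is $\tau$-sub-Gaussian if $\E e^{u \xi} \leq e^{u^2\tau^2/2}$ for all $u \in \R$.
The constants $c, C > 0$ may change from line to line.
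They depend only on the quantities $r, A, a, \phi$ of Assumptions~\ref{ass:entropy} and~\ref{ass:bumps}, and never on $n$, $s$, $d$ or the law of the features.

\section{The proposed method}
\label{sec:method}

We observe independent copies $(X^1, Y^1), \ldots, (X^n, Y^n)$ of a pair $(X, Y)$, where $X = (X_1, \ldots, X_d) \in [0,1]^d$ has law $P$.

\paragraph{Component classes.}

Given a class $\cG$ of measurable functions from $[0,1]$ to $[-1,1]$, let
\begin{equation*}
\cF_{s,d} = \Big\{ x \mapsto \sum_{j \in S} g_j(x_j) \; : \; S \subset \{1, \ldots, d\},\ |S| = s,\ g_j \in \cG \Big\}.
\end{equation*}

\begin{assumption}
\label{ass:entropy}
The class $\cG$ is convex and symmetric.
There are $r, A > 0$ such that, for every finitely supported probability measure $Q$ and every $m \geq 1$, the class $\cG$ contains an $A m^{-r}$-net for $\norm{\cdot}_Q$ with at most $e^m$ elements.
\end{assumption}

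Table~\ref{table:classes} gives examples, see~\cite{birman} and~\cite[Section~2.7]{vdvw} for the entropy bounds.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Class & Constraint, in addition to $\norm{g}_\infty \leq 1$ & Range of $r$ \\
\midrule
H\"older & $|g^{(k)}(x) - g^{(k)}(x')| \leq |x - x'|^{r-k}$ with $k = \lceil r \rceil - 1$ & $r > 0$ \\
Sobolev & $\int_0^1 (g^{(r)})^2 \leq 1$ & $r = 1, 2, \ldots$ \\
Total variation & $\TV(g^{(r-1)}) \leq 1$ & $r = 1, 2, \ldots$ \\
\bottomrule
\end{tabular}
\caption{\small Classes that satisfy Assumptions~\ref{ass:entropy} and~\ref{ass:bumps}.}
\label{table:classes}
\end{table}

\paragraph{A subadditive complexity.}

A covering argument splits a class into pieces of small diameter.
For a sum of pieces, the diameter depends on the angles between the summands, while the Gaussian width does not.
We therefore charge each piece for its width only.
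For a nonempty bounded set $T \subset \R^N$, define
\begin{equation*}
\cC(T) = \inf \Big\{ \log \sum_{k=1}^K e^{w(T_k)} \; : \; K \geq 1,\ T \subset T_1 \cup \cdots \cup T_K \Big\},
\end{equation*}
where the sets $T_k$ are nonempty and bounded.

\begin{proposition}
\label{prop:complexity}
Let $T, T' \subset \R^N$ be nonempty and bounded, and let $t_0 \in \R^N$.
\begin{enumerate}
\item[(i)] We have $\cC(T + T') \leq \cC(T) + \cC(T')$ and $e^{\cC(T \cup T')} \leq e^{\cC(T)} + e^{\cC(T')}$.
\item[(ii)] For $v > 0$ and any orthogonal projection $\Pi$, we have $\cC(t_0 + v \Pi T) \leq \max(1, v)\, \cC(T)$.
\item[(iii)] We have $\E \exp \sup_{t \in T} \{ \inr{Z, t} - \frac12 \norm{t}^2 \} \leq e^{\cC(T)}$.
\item[(iv)] If $\xi$ has independent $\tau$-sub-Gaussian coordinates with $\tau \geq 1$, then
\begin{equation*}
\E \sup_{t \in T} \big\{ \inr{\xi, t - t_0} - \tfrac12 \norm{t - t_0}^2 \big\} \leq 64 \tau^2\, \cC(T).
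\end{equation*}
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:proof-prop}.
The left-hand side of (iii) is the Wills functional, and (iii) rests on a classical inequality~\cite{mcmullen,vitale}.
The idea of bounding this functional by a covering number plus a local width is taken from Mourtada~\cite{mourtada}.
Penalized suprema as in (iv) are the offset complexities of~\cite{offset}.
The point here is (i), which holds whatever the relative position of the two sets.

\paragraph{Prediction at a new point.}

An in-sample bound does not directly give an out-of-sample bound, since elements of $\cF_{s,d}$ can be as large as $s$ on rare events.
We handle this by adding the query point to the design, as in~\cite{forster}.
Let $N = n+1$ and let $x_1, \ldots, x_N \in [0,1]^d$.
Denote by $G_j \subset \R^N$ the closure of $\{ (g(x_{i,j}))_{i \leq N} : g \in \cG \}$.
If $r > 1/2$, put $l = \infty$ and $G_j' = G_j$.
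If $r \leq 1/2$, put $l = \lceil \log_2 (n \rho_n) \rceil$ and let $G_j' \subset G_j$ be the net of Assumption~\ref{ass:entropy} for $m = 2^l$ and the empirical measure of feature $j$.
The set of candidate fits is
\begin{equation}
\label{eq:F}
F = \bigcup_{|S| = s} \; \sum_{j \in S} G_j'.
\end{equation}

Algorithm~\ref{alg} reveals the labels in random batches.
Each round projects onto $F$ a vector of unbiased pseudo-labels, built by augmented inverse probability weighting~\cite{robins} around the previous fit.
As the fit improves, the variance caused by the hidden labels decreases.
Nets and minimizers are understood to be chosen measurably, and expectations include the internal randomness of the algorithm.

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{Prediction by repeated projections}
\label{alg}
\KwIn{the sample, a query point $x$, probabilities $p_1, \ldots, p_M$}
List $X^1, \ldots, X^n, x$ in uniformly random order as $x_1, \ldots, x_N$, with labels $y_i$, and build $F$\;
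Draw independent coins $b_{i,\nu} \sim \mathrm{Bernoulli}(p_\nu)$, then set all coins of the query point to $0$\;
$I_1 \gets \{1, \ldots, N\}$ and $\hat t^{\,0} \gets 0$\;
\For{$\nu = 1$ \KwTo $M$}{
$\tilde y_i \gets \hat t^{\,\nu-1}_i + p_\nu^{-1} b_{i,\nu} (y_i - \hat t^{\,\nu-1}_i)$ for $i \in I_\nu$ \quad (the label is read only if $b_{i,\nu} = 1$)\;
$\hat t^{\,\nu} \gets$ a minimizer of $\sum_{i \in I_\nu} (\tilde y_i - t_i)^2$ over $t \in F$\;
$I_{\nu+1} \gets \{ i \in I_\nu : b_{i,\nu} = 0 \}$\;
}
\textbf{Return:} $\hat f(x)$, the coordinate of $\hat t^{\,M}$ at the query point
\end{algorithm}

When $s = d$ and $r > 1/2$, the set $F$ is convex.
For Lipschitz functions or functions of bounded variation, each round is then a convex quadratic program with $O(nd)$ variables and constraints.

\section{Theoretical guarantees}
\label{sec:theory}

\subsection{An oracle inequality for every design}

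We begin with penalized least squares on fixed points $x_1, \ldots, x_n$.
Let $y_i = f_0(x_i) + \xi_i$, where $f_0$ is arbitrary and the $\xi_i$ are independent and $\sigma$-sub-Gaussian.
Let $J$ be a seminorm on a space of functions on $[0,1]$, with a null space $\mathcal N$ of finite dimension $d_0$, such that $\{ g : J(g) \leq 1 \} \subset \mathcal N + \cG$.
Given linear subspaces $\mathcal S_1, \ldots, \mathcal S_d$ of this space, let $\hat f(x) = \sum_j \hat g_j(x_j)$, where
\begin{equation}
\label{eq:penalized}
(\hat g_j)_{j \leq d} \in \argmin_{g_j \in \mathcal S_j} \Big\{ \frac1n \sum_{i=1}^n \Big( y_i - \sum_{j=1}^d g_j(x_{i,j}) \Big)^2 + 2 \lambda \sum_{j=1}^d J(g_j) \Big\}.
\end{equation}
The choice $J(g) = \TV(g^{(r-1)})$ gives additive locally adaptive splines.
These coincide with additive trend filtering~\cite{st} for $r \in \{1,2\}$, and with the fused lasso additive model~\cite{flam} without its group penalty for $r = 1$.

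\begin{theorem}
\label{thm:oracle}
Let Assumption~\ref{ass:entropy} hold with $r > 1/2$.
For every design, every $m \geq 1$ and every $\lambda \geq C \sigma m^{1/2 - r} n^{-1/2}$, the estimator~\eqref{eq:penalized} satisfies
\begin{equation*}
\E \norm{\hat f - f_0}_n^2 \leq \inf \Big\{ \norm{f - f_0}_n^2 + 4 \lambda \sum_{j=1}^d J(g_j) \Big\} + C \sigma^2 \frac{d (m + d_0)}{n},
\end{equation*}
where the infimum is over $f(x) = \sum_j g_j(x_j)$ with $g_j \in \mathcal S_j$.
\end{theorem}

The proof is in Section~\ref{sec:proof-oracle}.
Take $\sigma = 1$, $m = n^{1/(2r+1)}$ and the smallest allowed $\lambda$.
For comparators with $J(g_j) \leq 1$, the remainder is then $O(d\, n^{-2r/(2r+1)})$.
This is the rate of~\cite{st}, now without independence, without a condition on the marginals, and without a restriction on $d$.

\subsection{Sparse additive regression under arbitrary dependence}

We now turn to the error at a new point.
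Let $Y = f_0(X) + \xi$, where $f_0 \in \cF_{s,d}$ and $\xi$ is $1$-sub-Gaussian conditionally on $X$.
For lower bounds we need $\cG$ to contain the usual perturbations.

\begin{assumption}
\label{ass:bumps}
There are $a > 0$ and a bounded function $\phi$ vanishing outside $(0,1)$, with $\int \phi^2 = 1$ and $\phi(1-u) = -\phi(u)$, such that $x \mapsto a m^{-r} \sum_{i=1}^m \eps_i \phi(mx - i + 1)$ belongs to $\cG$ for every integer $m \geq 1$ and all signs $\eps_i$.
\end{assumption}

For the classes of Table~\ref{table:classes}, any smooth compactly supported $\phi$ with these properties works when $a$ is small.

\begin{theorem}
\label{thm:minimax}
Let Assumption~\ref{ass:entropy} hold.
Suppose that $\Lambda \leq n$ and, if $r \leq 1/2$, that $\rho_n \leq 1$.
\begin{enumerate}
\item[(i)] Run Algorithm~\ref{alg} with $M = \lceil \log_2 N \rceil$ and $p_\nu = 2^{\nu - M - 2}$.
For every $P$ and every $f_0 \in \cF_{s,d}$,
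\begin{equation*}
\E \norm{\hat f - f_0}_P^2 \leq C \Big( \rho_n + \frac{s^2 \Lambda}{n} \Big).
\end{equation*}
\item[(ii)] Let Assumption~\ref{ass:bumps} hold too and, if $r = 1/2$, let $\cG$ be the H\"older class.
There is a law $P$ with uniform marginals such that, under standard Gaussian noise, every estimator satisfies
\begin{equation*}
\sup_{f_0 \in \cF_{s,d}} \E \norm{\hat f - f_0}_P^2 \geq c \Big( \rho_n + \frac{s^2 \Lambda}{n} \Big),
\end{equation*}
even if it knows $P$.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:proof-upper} and~\ref{sec:proof-lower}.
The minimax risk is nonincreasing in $n$, so the conditions on $\Lambda$ and $\rho_n$ exclude only cases where it is bounded away from zero.

Three kinds of dependence account for the departure from~\eqref{eq:classical}.
The term $s^2 \Lambda / n$ comes from features that agree except on rare subpopulations.
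For $r>1/2$, it dominates once $s \Lambda$ exceeds $n^{1/(2r+1)}$.
The factor $s^{2/(2r+1)}$ for $r < 1/2$ comes from identical features.
At $r = 1/2$, our constructions with independent and with identical features both give only a factor $s$.
The additional logarithm comes from a design in which the features cooperate on about $\log s$ scales at once.

\subsection{Agnostic learning with bounded labels}

Now let the law of $(X, Y)$ be arbitrary on $[0,1]^d \times [-1,1]$.
Define the excess risk
\begin{equation*}
\mathcal E(\hat f) = \E (\hat f(X) - Y)^2 - \inf_{f \in \cF_{s,d}} \E (f(X) - Y)^2,
\end{equation*}
and let $\mathcal E_n^\star = \inf_{\hat f} \sup \mathcal E(\hat f)$, where the supremum is over all such laws.

\begin{theorem}
\label{thm:agnostic}
Let Assumption~\ref{ass:entropy} hold with $r > 1/2$.
\begin{enumerate}
\item[(i)] Let $s = d$. Run Algorithm~\ref{alg} with $M = 1$ and $p_1 = 1/2$, and clip its output to $[-1,1]$. Then
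\begin{equation}
\label{eq:agnostic}
\mathcal E(\hat f) \leq \frac{1280}{n+1} \sum_{j=1}^d \E\, \cC(G_j) \leq C d\, n^{-2r/(2r+1)}.
\end{equation}
\item[(ii)] If Assumption~\ref{ass:bumps} holds too, then for all $n \geq 1$ and $1 \leq s \leq d$,
\begin{equation*}
c \min \Big( 1, \rho_n + \frac{s \Lambda}{n} \Big) \leq \mathcal E_n^\star \leq C \min \Big( 1, \rho_n + \frac{s \Lambda}{n} \Big).
\end{equation*}
The lower bound already holds for independent uniform features.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-agnostic}.
For $\eps$ below a constant, the sample size needed for excess risk $\eps$ is therefore of order
\begin{equation*}
(s/\eps)^{1 + 1/(2r)} + s \Lambda / \eps .
\end{equation*}
Each term of the sum in~\eqref{eq:agnostic} depends on one marginal law only.
Moreover, none of our upper bounds uses that the features are scalar.
They apply to interaction models as well, by letting each $X_j$ be a tuple of raw variables, with overlaps allowed.

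\section{Conclusion}
\label{sec:conclusion}

We determined, up to constants, the worst effect that dependence between features can have on additive regression.
For $r > 1/2$, the only addition to the classical rate is the term $s^2 \log(ed/s)/n$, and it disappears when the labels are bounded.
For $r \leq 1/2$, the nonparametric term changes as well.

The bounds hold in expectation, and Algorithm~\ref{alg} needs to know $\cG$ and $s$.
It is rerun for each query, so its predictions need not form an additive function.
It is a convex procedure when $s = d$ and $r > 1/2$.
In the other cases it enumerates supports or nets, and we make no claim of computational efficiency.
We have not determined the agnostic rate for $r \leq 1/2$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:complexity}}
\label{sec:proof-prop}

We first record a standard comparison.

\begin{lemma}
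\label{lem:comparison}
If $\xi$ has independent $\tau$-sub-Gaussian coordinates, then $\E \Psi(\xi) \leq \E \Psi(8 \tau Z)$ for every convex $\Psi : \R^N \to \R$.
\end{lemma}

\noindent\textbf{Proof.}
By scaling and by replacing one coordinate at a time, we may assume $\tau = 1$ and $N = 1$.
The function $\bar\Psi(u) = (\Psi(u) + \Psi(-u))/2$ is convex, and nondecreasing on $[0, \infty)$.
Let $\xi'$ be an independent copy of $\xi$. For $u \geq 0$,
\begin{equation*}
\P\big(|\xi - \xi'| > 3(1+u)\big) \leq 2 e^{-9(1+u)^2/4} \leq \sqrt{2/\pi}\, e^{-(1+u)^2/2} \leq \P(|Z| > u).
\end{equation*}
Thus $3(1 + |Z|)$ stochastically dominates $|\xi - \xi'|$.
Since $\xi'$ is centered and $8 \E|Z| \geq 6$, Jensen's inequality gives
\begin{equation*}
\E \Psi(\xi) \leq \E \bar\Psi(|\xi - \xi'|) \leq \E \bar\Psi(3 + 3|Z|) \leq \tfrac12 \bar\Psi(6) + \tfrac12 \E \bar\Psi(6|Z|) \leq \E \bar\Psi(8|Z|),
\end{equation*}
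and the last term equals $\E \Psi(8Z)$. \hfill$\square$

\medskip

We now prove the proposition.
If $(T_k)$ covers $T$ and $(T'_{k'})$ covers $T'$, the sets $T_k + T'_{k'}$ cover $T + T'$, and $w(T_k + T'_{k'}) = w(T_k) + w(T'_{k'})$.
The two covers together also cover $T \cup T'$. This gives (i).

Widths are nonnegative, homogeneous and translation invariant, and $w(\Pi T_k) \leq w(T_k)$ by Jensen's inequality.
Together with $\sum_k e^{v w(T_k)} \leq (\sum_k e^{w(T_k)})^v$ for $v \geq 1$, this gives (ii).

The inequality of McMullen~\cite{mcmullen}, in the Gaussian form given by Vitale~\cite{vitale}, states that
\begin{equation*}
\E \exp \sup_{t \in T_k} \big\{ \inr{Z, t} - \tfrac12 \norm{t}^2 \big\} \leq e^{w(T_k)}
\end{equation*}
for every nonempty bounded $T_k \subset \R^N$. Summing over a cover gives (iii).

The supremum in (iv) is convex in $\xi$, so Lemma~\ref{lem:comparison} lets us replace $\xi$ by $8 \tau Z$.
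By rescaling, (iii) and Jensen's inequality, its expectation is then at most $64 \tau^2 \cC((T - t_0)/(8\tau))$.
We conclude with (ii). \hfill$\square$

\subsection{Complexity of one component}

\begin{lemma}
\label{lem:chaining}
Let Assumption~\ref{ass:entropy} hold, and let $G \subset \R^N$ be the closure of the restriction of $\cG$ to $N$ points.
Let $\delta \in \R^N$ and $l \in \{0, 1, \ldots\} \cup \{\infty\}$.
Let $G' \subset G$ be nonempty, with $\log |G'| \leq 2^l$ if $l$ is finite.
For every integer $0 \leq k \leq l$,
\begin{equation*}
\cC(\delta \odot G') \leq 2^k + C \norm{\delta} \sum_{k < i \leq l} 2^{i(1/2 - r)}
\qquad \text{and} \qquad
w(\delta \odot G') \leq C \norm{\delta} \sum_{0 \leq i \leq l} 2^{i(1/2 - r)}.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof.}
We may assume $\delta \neq 0$.
Apply Assumption~\ref{ass:entropy} to the measure whose weights are proportional to the squared coordinates of $\delta$.
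For each $i \geq 0$, this gives a net $D_i$ of $\delta \odot G$ with radius $A \norm{\delta} 2^{-ir}$ and $\log |D_i| \leq 2^i$.
If $l$ is finite, replace $D_l$ by $\delta \odot G'$.
For $t \in \delta \odot G'$, let $\pi_i t$ be a nearest point of $D_i$. Then
\begin{equation*}
t - \pi_k t = \sum_{k < i \leq l} (\pi_i t - \pi_{i-1} t).
\end{equation*}
The $i$-th increment takes at most $\exp(2^{i+1})$ values, each of norm at most $C \norm{\delta} 2^{-ir}$.
A set of $K$ vectors of norm at most $R$ has width at most $R \sqrt{2 \log K}$.
Hence the set $D = \{ t - \pi_k t : t \in \delta \odot G' \}$ satisfies $w(D) \leq C \norm{\delta} \sum_{k < i \leq l} 2^{i(1/2 - r)}$.
The sets $t + D$ with $t \in D_k$ cover $\delta \odot G'$, which proves the first bound.
The second follows by taking $k = 0$, since $w(D_0) \leq \sqrt2 \norm{\delta}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:oracle}}
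\label{sec:proof-oracle}

We identify functions with their vectors of values at the $n$ design points, and define $G_j$ on these points.
Fix a comparator $f = \sum_j g_j$.
By first-order optimality, the objective in~\eqref{eq:penalized} at $(g_j)$ exceeds its minimum by at least $\norm{\hat f - f}_n^2$.
Expanding the squares and using $J(\hat g_j) \geq J(\hat g_j - g_j) - J(g_j)$, we get
\begin{equation}
\label{eq:basic-oracle}
\norm{\hat f - f_0}^2 \leq \norm{f - f_0}^2 + 4 n \lambda \sum_j J(g_j) + 2\, \Xi(\xi),
\end{equation}
where
\begin{equation*}
\Xi(\xi) = \sup_{h = \sum_j h_j} \Big\{ \inr{\xi, h} - \tfrac12 \norm{h}^2 - n \lambda \sum_j J(h_j) \Big\}.
\end{equation*}
The function $\Xi$ is convex and finite, so $\E \Xi(\xi) \leq \E \Xi(\tau Z)$ with $\tau = 8 \sigma$ by Lemma~\ref{lem:comparison}.

The sums of $d$ elements of $\mathcal N$, one per feature, form a subspace of $\R^n$ of dimension at most $d d_0$.
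Let $\Pi$ be the projection onto its orthogonal complement.
Maximizing freely over $h - \Pi h$ gives $\Xi(\tau Z) \leq \tau^2 ( \frac12 \norm{Z - \Pi Z}^2 + H )$, where
\begin{equation*}
H = \sup_{h = \sum_j h_j} \Big\{ \inr{Z, \Pi h / \tau} - \tfrac12 \norm{\Pi h / \tau}^2 - \frac{n \lambda}{\tau^2} \sum_j J(h_j) \Big\}.
\end{equation*}

Put $\alpha = m^{r + 1/2} n^{-1/2}$.
Lemma~\ref{lem:chaining} with $l = \infty$ and $k = \lceil \log_2 m \rceil$ gives $\cC(\alpha G_j) \leq C_1 m$ for a constant $C_1$.
To each $(h_j)$ associate the integers $v_j \geq 1$ such that $v_j - 1 \leq J(h_j) / (\tau \alpha) < v_j$.
Then $\Pi h / \tau$ lies in $\Pi \sum_j v_j \alpha G_j$, a set of complexity at most $C_1 m \sum_j v_j$ by Proposition~\ref{prop:complexity}(i) and (ii).
If the constant in the condition on $\lambda$ is large enough, then $n \lambda \alpha / \tau \geq (C_1 + 1) m$.
Summing Proposition~\ref{prop:complexity}(iii) over $(v_1, \ldots, v_d)$ yields
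\begin{equation*}
\E e^{H} \leq \Big( \sum_{v \geq 1} e^{C_1 m v - (C_1 + 1) m (v - 1)} \Big)^d = \Big( \frac{e^{C_1 m}}{1 - e^{-m}} \Big)^d \leq e^{(C_1 + 1) m d}.
\end{equation*}
Thus $\E \Xi(\xi) \leq \tau^2 d\, ( d_0 / 2 + (C_1 + 1) m )$, and the theorem follows from~\eqref{eq:basic-oracle}. \hfill$\square$

\subsection{Proof of the upper bound in Theorem~\ref{thm:minimax}}
\label{sec:proof-upper}

Write $\rho = \rho_n$ and $\Delta = n \rho + s^2 \Lambda$.

\begin{lemma}
\label{lem:sieve}
Let Assumption~\ref{ass:entropy} hold, and let $\rho \leq 1$ if $r \leq 1/2$.
For any points $x_1, \ldots, x_N$, the set $F$ in~\eqref{eq:F} has the following properties.
\begin{enumerate}
\item[(a)] We have $\cC(G_j') \leq C n \rho / s$ for all $j$, and $\cC(F) \leq C n \rho + s \Lambda$.
\item[(b)] For $f_0 \in \cF_{s,d}$ and $\mu = (f_0(x_i))_{i \leq N}$, there is $t^* \in F$ with $\norm{t^* - \mu}^2 \leq C n \rho$.
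\item[(c)] We have $w(\delta \odot F) \leq C \sqrt{\Delta}\, \norm{\delta}$ for every $\delta \in \R^N$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
(a) Apply Lemma~\ref{lem:chaining} with $\delta = (1, \ldots, 1)$ and $k = \lceil \log_2 (n \rho / s) \rceil$.
Since $n \rho / s \geq 1$, we have $0 \leq k \leq l$ and $2^k \leq 2 n \rho / s$. Moreover,
\begin{equation*}
\sqrt n \sum_{k < i \leq l} 2^{i(1/2 - r)} \leq C \sqrt n \times
\begin{cases}
(n \rho / s)^{1/2 - r} & \text{if } r > 1/2, \\
\log(es) & \text{if } r = 1/2, \\
(n \rho)^{1/2 - r} & \text{if } r < 1/2.
\end{cases}
\end{equation*}
By~\eqref{eq:rho}, the right-hand side equals $C n \rho / s$ in all three cases.
The bound on $\cC(F)$ follows from Proposition~\ref{prop:complexity}(i) and $\log \binom ds \leq s \Lambda$.

(b) If $r > 1/2$, take $t^* = \mu$.
Otherwise, approximate each component in its net.
This gives $\norm{t^* - \mu}^2 \leq A^2 s^2 N (n \rho)^{-2r} \leq 2 A^2 n \rho$, because $s^2 n^{-2r} \leq \rho^{2r+1}$.

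(c) Let $\Sigma = \sum_{0 \leq i \leq l} 2^{i(1/2 - r)}$ and $H_j = \sup_{g \in G_j'} \inr{Z, \delta \odot g}$.
Lemma~\ref{lem:chaining} gives $\E H_j \leq C \Sigma \norm{\delta}$, and $H_j$ is a $\norm{\delta}$-Lipschitz function of $Z$.
Put $u = \max_j \E H_j + \norm{\delta} \sqrt{2 \log(d/s)}$.
Gaussian concentration gives $\E (H_j - u)_+ \leq 2 \norm{\delta} s / d$. Therefore
\begin{equation*}
w(\delta \odot F) = \E \max_{|S| = s} \sum_{j \in S} H_j \leq s u + \sum_{j=1}^d \E (H_j - u)_+ \leq C s (\Sigma + \sqrt\Lambda) \norm{\delta}.
\end{equation*}
It remains to check that $s \Sigma \leq C \sqrt\Delta$.
If $r > 1/2$, then $\Sigma \leq C$.
If $r < 1/2$, then $s \Sigma \leq C s (n \rho)^{1/2 - r} = C \sqrt n\, \rho \leq C \sqrt{n \rho}$.
If $r = 1/2$, then $\Sigma = l + 1 \leq 2 \log(en)$. Setting $z = s / \sqrt n \leq \rho \leq 1$, we have
\begin{equation*}
z \log(en) \leq 2 z \log(es) + 2 z \log(1/z) \leq 2 \rho + 2 \sqrt z \leq 4 \sqrt\rho,
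\end{equation*}
so that $s \Sigma \leq 8 \sqrt{n \rho}$. \hfill$\square$

\medskip

To prove the theorem, consider an ideal run of Algorithm~\ref{alg}.
In this run the query is a fresh labeled observation, and its coins are not set to zero.
The $N$ observations are then independent and identically distributed, and the position of the query is uniform and independent of them and of the coins.
Condition on the features, and let $\mu$ and $t^*$ be as in Lemma~\ref{lem:sieve}(b).
Let $\Pi_\nu$ be the projection onto the coordinates in $I_\nu$, and put
\begin{equation*}
R_\nu = \E \norm{\Pi_\nu (\hat t^{\,\nu} - \mu)}^2 \quad \text{for } \nu \geq 1, \qquad R_0 = \norm{\mu}^2 \leq N s^2.
\end{equation*}

Fix a round $\nu$ and write $p = p_\nu$.
Condition also on the coins of earlier rounds and on the labels outside $I_\nu$.
Then $\delta = \Pi_\nu (\mu - \hat t^{\,\nu-1})$ is fixed, while the coins $b_{i,\nu}$ and the noises $\xi_i$ for $i \in I_\nu$ remain independent.
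On $I_\nu$ we have
\begin{equation*}
\tilde y - \mu = \xi' + \zeta \odot \delta, \qquad \text{where } \xi'_i = b_{i,\nu} \xi_i / p \ \text{ and } \ \zeta_i = b_{i,\nu}/p - 1.
\end{equation*}
We set $\xi'$ and $\zeta$ to zero outside $I_\nu$.
Each of these two vectors has independent $(1/p)$-sub-Gaussian coordinates.

Let $h = \Pi_\nu (\hat t^{\,\nu} - t^*)$.
Comparing $\hat t^{\,\nu}$ with $t^*$ in the least squares problem gives
\begin{equation*}
\norm{\Pi_\nu (\hat t^{\,\nu} - \mu)}^2 \leq \norm{t^* - \mu}^2 + 2 \inr{\xi' + \zeta \odot \delta, h}.
\end{equation*}
We multiply by two and use $\frac12 \norm{h}^2 \leq \norm{\Pi_\nu (\hat t^{\,\nu} - \mu)}^2 + \norm{t^* - \mu}^2$ to obtain
\begin{equation*}
\norm{\Pi_\nu (\hat t^{\,\nu} - \mu)}^2 \leq 3 \norm{t^* - \mu}^2 + \big\{ \inr{4 \xi', h} - \tfrac12 \norm{h}^2 \big\} + 4 \inr{\zeta, \delta \odot (\hat t^{\,\nu} - t^*)}.
\end{equation*}
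By Proposition~\ref{prop:complexity}(ii) and (iv), the term in braces has conditional expectation at most $C p^{-2} \cC(F)$.
By Lemmas~\ref{lem:comparison} and~\ref{lem:sieve}(c), the last term has conditional expectation at most
\begin{equation*}
32 p^{-1} w(\delta \odot F) \leq C p^{-1} \sqrt\Delta\, \norm{\delta} \leq \tfrac18 \norm{\delta}^2 + C p^{-2} \Delta.
\end{equation*}
The sets $I_\nu$ decrease, so $\E \norm{\delta}^2 \leq R_{\nu-1}$.
With Lemma~\ref{lem:sieve}(a) and (b), we get $R_\nu \leq \frac18 R_{\nu-1} + C 4^{M - \nu} \Delta$. Iterating,
\begin{equation*}
R_M \leq 8^{-M} N s^2 + C \Delta \sum_{\nu=1}^M 2^{-(M - \nu)} \leq C \Delta.
\end{equation*}

This holds for every value of the features.
Let $i^*$ be the position of the query, and let $\Omega$ be the event that all its coins vanish.
On $\Omega$ we have $i^* \in I_M$, hence
\begin{equation*}
\E \big[ (\hat t^{\,M}_{i^*} - \mu_{i^*})^2 \mathbf 1_\Omega \big] \leq C \Delta / N.
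\end{equation*}
Finally, $\P(\Omega) \geq 1 - \sum_\nu p_\nu \geq 1/2$, and conditionally on $\Omega$ the ideal run has the law of the actual run at a random query.
Thus $\E \norm{\hat f - f_0}_P^2 \leq 2 C \Delta / N$. \hfill$\square$

\subsection{Proof of the lower bound in Theorem~\ref{thm:minimax}}
\label{sec:proof-lower}

We use the following combination of the methods of Assouad and Fano.

\begin{lemma}
\label{lem:assouad}
Let $(u_{\beta,k})_{\beta \leq B,\, k \leq K}$ be orthogonal in $L^2(P)$, with $\norm{u_{\beta,k}}_P = h_\beta$.
Let $\omega = (\eps_\beta, k_\beta)_{\beta \leq B}$ be uniform on $(\{-1,1\} \times \{1, \ldots, K\})^B$, and put $\eta_\omega = \sum_\beta \eps_\beta u_{\beta, k_\beta}$.
Let the sample have law $\P_\omega$ given $\omega$.
Suppose that, for each $\beta$,
\begin{equation}
\label{eq:kl}
\E \KL(\P_\omega, \P_{\omega'}) \leq \tfrac18 \log(2K),
\end{equation}
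where $\omega'$ is obtained from $\omega$ by redrawing coordinate $\beta$ independently.
Then every estimator satisfies $\E \norm{\hat f - \eta_\omega}_P^2 \geq \frac18 \sum_\beta h_\beta^2$.
\end{lemma}

\noindent\textbf{Proof.}
Project $\hat f$ onto the span of $(u_{\beta,k})_{k \leq K}$, and estimate $\omega_\beta$ by the nearest of the $2K$ points $\pm u_{\beta,k}$.
These points are at least $\sqrt2\, h_\beta$ apart, so a wrong estimate contributes at least $h_\beta^2 / 2$ to the squared error.
It suffices to show that the estimate is wrong with probability at least $1/4$, even when the other coordinates of $\omega$ are known.

If $K \geq 2$, the conditional mutual information between $\omega_\beta$ and the sample is at most the left-hand side of~\eqref{eq:kl}.
Fano's inequality then gives an error probability of at least $1 - \frac18 - \frac12$.
If $K = 1$, the mean divergence under a sign flip is at most $\frac14 \log 2$.
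By Pinsker's and Jensen's inequalities, the mean total variation distance is below $1/2$, so the error probability exceeds $1/4$. \hfill$\square$

\medskip

If the regression function is $\eta_\omega$, the noise is standard Gaussian and all $h_\beta$ equal $h$, then $\KL(\P_\omega, \P_{\omega'}) \leq 2 n h^2$.
So~\eqref{eq:kl} holds as soon as
\begin{equation}
\label{eq:h}
h^2 \leq \frac{\log(2K)}{48 n}.
\end{equation}
It is enough to prove the lower bounds $c \rho_n$ and $c s^2 \Lambda / n$ separately, and to keep the law $P$ that gives the larger one.

\paragraph{Independent features.}
Let $P$ be uniform on $[0,1]^d$. We use two families.
\begin{enumerate}
\item[(F1)] Let $m = \lceil n^{1/(2r+1)} \rceil$ and $K = 1$. Take the $B = sm$ functions $h \sqrt m\, \phi(m x_j - i + 1)$ with $j \leq s$ and $i \leq m$.
If $h^2 \leq c/n$, then $h \sqrt m \leq a m^{-r}$, so that $\eta_\omega \in \cF_{s,d}$, and~\eqref{eq:h} holds.
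\item[(F2)] Let $B = s$, $K = \lfloor d/s \rfloor$ and $u_{\beta,k}(x) = h \phi(x_{(\beta-1)K + k})$. Note that $\log(2K) \geq \Lambda / 3$.
If $h^2 \leq c \min(1, \Lambda / n)$, then $\eta_\omega \in \cF_{s,d}$ and~\eqref{eq:h} holds.
\end{enumerate}
Both families are orthogonal because $\int \phi = 0$.
Lemma~\ref{lem:assouad} gives the lower bounds $c s\, n^{-2r/(2r+1)}$ and $c s \Lambda / n$.
The first is $c \rho_n$ if $r > 1/2$, or if $s$ is bounded by a constant.
The second is $c s^2 \Lambda / n$ if $s = 1$.

\paragraph{Identical features.}
Let $r < 1/2$, and let $X_1 = \cdots = X_d$ be uniform.
Take $m = \lceil (s^2 n)^{1/(2r+1)} \rceil$, $K = 1$, $h^2 = c/n$ and the $m$ functions $h \sqrt m\, \phi(m x_1 - i + 1)$.
For small $c$ we have $h \sqrt m \leq s a m^{-r}$, so $\eta_\omega$ is $P$-almost surely a sum of $s$ equal components from $\cG$.
Lemma~\ref{lem:assouad} gives the lower bound $c m / n \geq c \rho_n$.

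\paragraph{Rare subpopulations.}
Let $s \geq 2$, $s' = \lfloor s/2 \rfloor$ and $L = \lfloor \log_2(d/s') \rfloor$, so that $\Lambda / 2 \leq L \leq 2 \Lambda \leq 2n$.
Form $2^L$ disjoint groups $S_\omega$ of $s'$ features, indexed by $\omega \in \{0,1\}^L$, and put $\omega_0 = 0$.
Let $U$ be uniform on $[0,1]$.
Let $I \in \{0, \ldots, L\}$ be independent of $U$, with $\P(I = k) = 1/(2n)$ for $k \geq 1$.
Set $X_j = 1 - U$ if $j$ lies in a group $S_\omega$ with $\omega_I = 1$, and $X_j = U$ otherwise.
All marginals are uniform, and
\begin{equation*}
f_\omega(X) := a \sum_{j \in S_{(0, \ldots, 0)}} \phi(X_j) - a \sum_{j \in S_\omega} \phi(X_j) = 2 a s' \omega_I\, \phi(U)
\end{equation*}
defines an element of $\cF_{s,d}$.
Draw $\omega$ uniformly and fix $k \geq 1$.
With probability at least $1/2$, no observation has $I = k$, and on that event the sample is independent of $\omega_k$.
Every estimator therefore has average risk at least
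\begin{equation*}
\sum_{k=1}^L \frac12 \cdot \frac{1}{2n} \cdot (a s')^2 \geq c\, \frac{s^2 \Lambda}{n}.
\end{equation*}

\paragraph{The critical case.}
It remains to prove the bound $c \rho_n$ for the H\"older class with $r = 1/2$, when $s$ exceeds a large constant.
We construct additive functions that are close, on average, to the vertices of a large hypercube. Put
\begin{equation*}
L = \lfloor \tfrac12 \log_2 s \rfloor, \qquad b = 2^L, \qquad q = \lceil s L \sqrt n / b \rceil.
\end{equation*}
Since $\rho_n \leq 1$, we have $b^2 \leq s \leq \sqrt n$. Hence
\begin{equation}
\label{eq:q}
q \geq s b, \qquad s L \sqrt n \leq q b \leq 2 s L \sqrt n, \qquad s / q^2 \leq 1/n.
\end{equation}
Let $V$ be uniform on $\Z_q$, let $U$ be independent and uniform on $[0,1)$, and put $W = \lfloor b U \rfloor$. The features are
\begin{equation*}
X_j = \frac{((V + jW) \bmod q) + U}{q}, \qquad j = 1, \ldots, d.
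\end{equation*}
Each $X_j$ is uniform and determines $(V, U)$.

For $u \in [0,1)$ and $i < L$, let $D_i(u)$ be the set of the $b 2^{-i}$ indices $k \in \{0, \ldots, b-1\}$ such that $k/b$ lies in the same half-open dyadic interval of length $2^{-i}$ as $u$.
For $z \in \{-1,1\}^b$, with $\sgn(0) = 0$, define
\begin{equation*}
\Phi(z; u) = \sum_{i=0}^{L-1} 2^{-i/2} \dist(2^i u, \Z)\, \sgn \Big( \sum_{k \in D_i(u)} z_k \Big),
\end{equation*}
so that $|\Phi| \leq 2$.
Draw independent uniform signs $\eps_{v,k}$ for $v \in \Z_q$ and $0 \leq k < b$, and set
\begin{equation*}
g_j \Big( \frac{v + u}{q} \Big) = q^{-1/2}\, \Phi \big( (\eps_{v - jk,\, k})_{0 \leq k < b}\,; u \big), \qquad v \in \{0, \ldots, q-1\},\ u \in [0,1),
\end{equation*}
with $g_j(1) = 0$.
The $i$-th term of $g_j$ is continuous, bounded by $\frac12 (q 2^i)^{-1/2}$ and $(q 2^i)^{1/2}$-Lipschitz.
Summing two geometric series gives $|g_j(x) - g_j(x')| \leq 7 |x - x'|^{1/2}$.
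Thus $f_\eps(x) = \theta \sum_{j \leq s} g_j(x_j)$ belongs to $\cF_{s,d}$ for $\theta = 1/10$, and we take it as the regression function.

Fix $(V, U)$. The value $g_j(X_j)$ depends on the signs indexed by $(V + j(W - k), k)$ for $0 \leq k < b$.
For $k = W$ this is the common sign $\eps_{V,W}$.
For $k \neq W$ the indices are distinct as $j$ ranges over $1, \ldots, s$, since $0 < |(j - j')(W - k)| < q$ for $j \neq j'$.
Given $\eps_{V,W}$, the variables $g_j(X_j)$ are therefore independent.
They are bounded by $2 q^{-1/2}$ and have mean $q^{-1/2} \eps_{V,W} \chi(U)$, where
\begin{equation*}
\chi(u) = \sum_{i=0}^{L-1} 2^{-i/2} \dist(2^i u, \Z)\, \gamma(b 2^{-i})
\end{equation*}
and $\gamma(m)$ is the expected absolute value of the average of $m$ independent signs.
Khintchine's inequality gives $(3m)^{-1/2} \leq \gamma(m) \leq m^{-1/2}$.
Hence $0 \leq \chi \leq L / (2 \sqrt b)$ and $\int_0^1 \chi \geq L / (7 \sqrt b)$.
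With $\eta_\eps(X) = \theta s q^{-1/2} \eps_{V,W} \chi(U)$, we obtain
\begin{equation}
\label{eq:close}
\E_\eps (f_\eps - \eta_\eps)^2 \leq \frac{4 \theta^2 s}{q}, \qquad
\E_\eps f_\eps^2 \leq \frac{\theta^2}{q} \Big( \frac{s^2 L^2}{4b} + 4s \Big), \qquad
\norm{\eta_\eps}_P^2 \geq \frac{\theta^2 s^2 L^2}{49 q b},
\end{equation}
where the first two bounds hold for every $(V, U)$.

The function $\eta_\eps$ has the form required by Lemma~\ref{lem:assouad}, with $K = 1$ and one index $\beta = (v,k)$ for each cell $\{V = v, W = k\}$.
To check~\eqref{eq:kl}, let $\eps'$ be obtained by flipping $\eps_{v,k}$.
This changes $g_j(X_j)$ only on the event $\{ V + jW = v + jk \bmod q \}$, which has probability $1/q$.
Outside the cell $\beta$, these $s$ events are disjoint, and on each of them $|f_\eps - f_{\eps'}| \leq 4 \theta q^{-1/2}$.
The cell itself has probability $1/(qb)$, and there we use the second bound in~\eqref{eq:close}.
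With~\eqref{eq:q}, this gives
\begin{equation*}
\E_\eps \norm{f_\eps - f_{\eps'}}_P^2 \leq \frac{16 \theta^2 s}{q^2} + \frac{4 \theta^2}{q^2 b} \Big( \frac{s^2 L^2}{4b} + 4s \Big) \leq \frac{33 \theta^2}{n}.
\end{equation*}
A redrawn sign is flipped with probability $1/2$, so the left-hand side of~\eqref{eq:kl} is at most $33 \theta^2 / 4 \leq \frac18 \log 2$.
Lemma~\ref{lem:assouad} and~\eqref{eq:close} now yield
\begin{equation*}
\E \norm{\hat f - f_\eps}_P^2 \geq \tfrac12 \E \norm{\hat f - \eta_\eps}_P^2 - \E \norm{f_\eps - \eta_\eps}_P^2 \geq \frac{\theta^2}{q} \Big( \frac{s^2 L^2}{784\, b} - 4 s \Big).
\end{equation*}
Since $b \leq \sqrt s$, the term $4s$ is at most half of the term before it when $s$ is large.
By~\eqref{eq:q}, the right-hand side is then at least $c s L / \sqrt n \geq c \rho_n$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:agnostic}}
\label{sec:proof-agnostic}

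\paragraph{Part (i).}
Consider again the ideal run on $N$ labeled observations.
Put $\eps_i = 2 b_{i,1} - 1$, so that $\tilde y = y + \eps \odot y$.
The set $F = \sum_j G_j$ is compact and convex.
Let $\hat t$ and $t^*$ be the projections of $\tilde y$ and $y$ onto $F$.
The projection inequality $\norm{\hat t - \tilde y}^2 \leq \norm{t^* - \tilde y}^2 - \norm{\hat t - t^*}^2$ can be rewritten as
\begin{equation}
\label{eq:projection}
\norm{\hat t - y}^2 \leq \norm{t^* - y}^2 + 2 \inr{\eps \odot y, \hat t - t^*} - \norm{\hat t - t^*}^2.
\end{equation}
Let $\ell_i(v)$ be the squared distance between $y_i$ and the value of $v$ clipped to $[-1,1]$.
The function $\ell_i$ is $4$-Lipschitz, and $\ell_i(v) \leq (v - y_i)^2$.
The actual run is the ideal run conditioned on the sign of the query being $-1$, an event of probability $1/2$.
The position of the query is uniform, so
\begin{equation*}
N\, \E (\hat f(X) - Y)^2 = \E \sum_{i=1}^N (1 - \eps_i)\, \ell_i(\hat t_i).
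\end{equation*}
By~\eqref{eq:projection}, the sum on the right is at most
\begin{equation*}
\norm{t^* - y}^2
+ \sup_{t \in F} \Big\{ \inr{2 \eps \odot y, t - t^*} - \tfrac12 \norm{t - t^*}^2 \Big\}
+ \sup_{t \in F} \Big\{ - \sum_{i=1}^N \eps_i \ell_i(t_i) - \tfrac12 \norm{t - t^*}^2 \Big\}.
\end{equation*}

Condition on the observations, which fixes $F$ and $t^*$.
By Proposition~\ref{prop:complexity}(iv), the first supremum has expectation at most $256\, \cC(F)$.
For the second we use the contraction lemma of Meir and Zhang~\cite{meirzhang}: if $|\varphi_i(t) - \varphi_i(t')| \leq |\tilde\varphi_i(t) - \tilde\varphi_i(t')|$ for all $i, t, t'$, then for any function $\Psi$,
\begin{equation*}
\E \sup_t \Big\{ \Psi(t) + \sum_i \eps_i \varphi_i(t) \Big\} \leq \E \sup_t \Big\{ \Psi(t) + \sum_i \eps_i \tilde\varphi_i(t) \Big\}.
\end{equation*}
We apply it with $\varphi_i(t) = -\ell_i(t_i)$ and $\tilde\varphi_i(t) = 4 (t_i - t_i^*)$.
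Proposition~\ref{prop:complexity}(iv) then bounds the expectation of the second supremum by $1024\, \cC(F)$.
Finally, $\E \norm{t^* - y}^2 \leq N \inf_f \E (f(X) - Y)^2$.
Inequality~\eqref{eq:agnostic} follows from Proposition~\ref{prop:complexity}(i) and Lemma~\ref{lem:sieve}(a).

\paragraph{Upper bound in part (ii).}
The zero predictor has excess risk at most one.
For the other bound, apply part (i) on half of the sample to each of the $\binom ds$ sets of $s$ features.
Then combine the resulting predictors on the other half by the progressive mixture rule.
Given $K$ predictors and $n'$ fresh observations, with predictions and labels in $[-1,1]$, this rule has expected squared loss at most $8 \log K / (n' + 1)$ above that of the best predictor, see~\cite{audibert}.
Since $\log \binom ds \leq s \Lambda$, the excess risk is at most $C (\rho_n + s \Lambda / n)$.

\paragraph{Lower bound in part (ii).}
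We use the families (F1) and (F2).
Let $\bar\eta_\omega$ be $\eta_\omega$ clipped to $[-1/2, 1/2]$, and let $Y \in \{-1, 1\}$ have conditional mean $\bar\eta_\omega(X)$.
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\begin{equation*}
\KL(\P_\omega, \P_{\omega'}) \leq \tfrac43\, n \norm{\eta_\omega - \eta_{\omega'}}_P^2 \leq 6 n h^2,
\end{equation*}
so~\eqref{eq:h} still implies~\eqref{eq:kl}.
Since $\eta_\omega \in \cF_{s,d}$, the excess risk is at least
\begin{equation*}
\E \norm{\hat f - \bar\eta_\omega}_P^2 - \norm{\eta_\omega - \bar\eta_\omega}_P^2 \geq \tfrac12 \E \norm{\hat f - \eta_\omega}_P^2 - 2 \norm{\eta_\omega - \bar\eta_\omega}_P^2.
\end{equation*}
In both families, $\sum_\beta u_{\beta, k_\beta}^2 \leq \norm{\phi}_\infty^2 B h^2$ pointwise.
Averaging over the signs therefore gives $\E_\omega \eta_\omega^4 \leq 3 \norm{\phi}_\infty^4 (B h^2)^2$.
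Also $|\eta_\omega - \bar\eta_\omega| \leq \eta_\omega^2 / 2$.
By Lemma~\ref{lem:assouad}, the average excess risk is at least
\begin{equation*}
\tfrac{1}{16} B h^2 - \tfrac32 \norm{\phi}_\infty^4 (B h^2)^2.
\end{equation*}
We choose $h$ so that $B h^2 = c \min(1, \rho_n)$ in (F1), and $B h^2 = c \min(1, s \Lambda / n)$ in (F2).
For small $c$ both choices are admissible, and the last display is at least $B h^2 / 32$.
The larger of the two bounds gives the claim. \hfill$\square$

\end{document}
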